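# An asymptotically optimal hypothesis test for normally distributed data sets with missing correlation information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models are often tested against several measurements that each have a covariance matrix, while the correlations between them are unknown. Some tests stay conservative for all such correlations, but how powerful can such a test be? This paper answers the question for simple hypotheses and a fixed number of jointly normal data blocks, in the limit of high significance.

The optimal statistic is read off the concave hull of the blocks' $\chi^2$ values, plotted against their numbers of bins. We give a p-value for it that is conservative at every level. As the level tends to zero, the power advantage of any other conservative test vanishes, provided that power is averaged over rotations within the blocks and the true correlations stay bounded away from singular. This holds uniformly in the block sizes and the true mean.

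To leading order in the significance, monotone combinations of blocks with between $N_{\min}$ and $N_{\max}$ bins are worth at most $1+\frac14\ln(N_{\max}/N_{\min})$ independent measurements. Finally, if the number of blocks and their overall size are unrestricted, no algorithm can tell whether a given monotone test has a worst-case level below 5% or above 95%.

## I. Introduction

A measurement is usually published as a vector of central values with a covariance matrix. A model is then judged by its squared Mahalanobis distance (M-distance) from that vector. When several measurements are used together, the covariances between them are needed too, and these are rarely known. A test should then keep its significance level whatever they are. We call such a test *robust*.

Koch [1, 2] constructed robust tests for this situation. The $f_{\max}$ statistics of [2] are maxima of increasing functions of the block M-distances. One of them, $p_{\min}$, selects the smallest p-value. Their robustness follows from the Gaussian correlation inequality [3]. Ref. [2] also inflates the ordinary $\chi^2$ test to cover a "nightmare" covariance, and it seeks better power within the $f_{\max}$ class. This leaves open what the best of *all* robust tests can do. It is not even clear whether tensions in several measurements can add up to more than the largest of them.

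In Secs. II and III we define the *hull* statistic and prove that it gives a robust p-value. In Secs. IV and V we show that it is optimal at high significance, for a fixed number of jointly normal blocks of any sizes. It matches the significance of every monotone robust p-value. It also matches the rotation-averaged power of every robust test, as long as the true covariance stays away from singular. Sections VI to VIII quantify how much evidence can accumulate, apply this to neutrino data, and treat partially known correlations.

These results are a counterpart of the theorem of Littell and Folks [4] that Fisher's combination is asymptotically optimal for *independent* tests. Under *arbitrary* dependence, studied in [5], no monotone combination can fall below the smallest p-value. Jointly normal blocks of unequal sizes lie between these extremes. Work on unknown normal correlations has established the validity of particular global tests, such as the Cauchy combination asymptotically [6], worst-case quadratic tests [7], and the Simes test at small levels [8]. We are not aware of an earlier optimal test for blocks of different sizes.

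Two of our ingredients are classical. Using a large-deviation rate as a test statistic goes back to Hoeffding [9], and concave majorants are the standard tool of order-restricted inference [10]. The covariance behind our lower bounds is the nightmare covariance of [2, Sec. VIII].

Finally, in Sec. IX we use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [11] to show that the robustness of general test statistics, over unbounded block sizes, is undecidable.

## II. The hull test statistic

Let the data consist of $N$ jointly normal blocks $x_i$, with $N_i$ bins and known positive definite covariances $S_{ii}$. For a model prediction $\mu_i$, define

$$
\xi_i=S_{ii}^{-1/2}(x_i-\mu_i),\qquad D_i=|\xi_i|,\qquad y_i=D_i^2 .
$$

Then $\xi\sim\mathcal N(\delta,V)$, and the hypothesis is $\delta=0$. The *allowed* covariances $V$ are all positive semi-definite matrices with identity blocks on the diagonal.

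A test $\psi(\xi)\in[0,1]$ is *robust at level $\alpha$* if $E_{0,V}\psi\le\alpha$ for every allowed $V$. We do not demand equality for uncorrelated blocks. A p-value is robust if $P_{0,V}(p\le\alpha)\le\alpha$ for all $\alpha$ and all allowed $V$. It is *monotone* if it is a non-increasing function of the $y_i$.

Now plot the points $(N_i,y_i)$. Start at the origin and move right to the point reached with the steepest slope, taking the farthest one in case of a tie. Repeat this as long as the slope exceeds 1, and afterwards continue with slope 1.

The resulting curve $L$ is concave and satisfies $L(N_i)\ge y_i$. Its corners are data points, at positions $n_1<\dots<n_r$. With $n_0=0$, its segments have widths $d_j=n_j-n_{j-1}$ and slopes $v_1>\dots>v_r>v_{r+1}=1$. The hull statistic is

$$
H(y)=\sum_{j=1}^r d_j\,c(v_j),\qquad c(v)=v-1-\ln v . \tag{1}
$$

For block $i$ on its own it equals $h_i=N_i\,c(\max\{1,y_i/N_i\})$.

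We will need these bounds for $v\ge1$:

$$
(\sqrt v-1)^2\le c(v)\le\frac{(v-1)^2}{\max\{2,v\}},\qquad v-1\le\sqrt{2c(v)}+c(v). \tag{2}
$$

The bounds on $c$ follow from $\ln\sqrt v\le\sqrt v-1$, from $c''\le1$, and from $\ln v\ge1-1/v$. The last one follows from $c(1+a+a^2/2)\ge a^2/2$ for $a\ge0$.

The statistic has a second form. For *weights* $s_i\ge0$ with $\sum_i s_i<1$, put

$$
\sigma_k=\sum_{i:\,N_i\ge k}s_i,\qquad \Lambda(s)=-\sum_{k\ge1}\ln(1-\sigma_k).
$$

Then

$$
H(y)=\max_s\,\big[s\cdot y-\Lambda(s)\big]. \tag{3}
$$

To prove this, take any numbers $\ell_k\ge1$ with $\ell_1+\dots+\ell_{N_i}\ge y_i$ for all $i$. Maximising each term over $\sigma_k$ gives

$$
s\cdot y-\Lambda(s)\le\sum_k\big[\sigma_k\ell_k+\ln(1-\sigma_k)\big]\le\sum_k c(\ell_k). \tag{4}
$$

For $\ell_k=L(k)-L(k-1)$, the right side is $H$. Put the weight $1/v_{j+1}-1/v_j$ on a block at the $j$th corner, and no weight elsewhere. Then $\sigma_k=1-1/\ell_k$, and both inequalities are equalities.

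By Eq. (3), $H$ is convex and non-decreasing in $y$, and $H\ge h_i$ for every $i$.

## III. Robustness of the hull test statistic

**Theorem 1.** *For all block sizes, all allowed $V$ and $0\le\theta<1$,*

$$
E_{0,V}\,e^{\theta H/2}\le\Big(\frac32+\frac1{2\sqrt{1-\theta}}\Big)^N. \tag{5}
$$

*Hence, for $x\ge N$,*

$$
P_{0,V}(H\ge x)\le b(x):=e^{-(x-N)/2}\Big(\frac{3+\sqrt{x/N}}2\Big)^N. \tag{6}
$$

*Setting $p_H=\min\{1,b(H)\}$ for $H\ge N$, and $p_H=1$ otherwise, gives a monotone robust p-value.*

Equation (6) is Markov's inequality with $\theta=1-N/x$. The function $b$ is decreasing for $x\ge N$, so only Eq. (5) needs a proof.

We begin with fixed weights. Under the hypothesis we can write $\xi_i=B_iZ$, with $Z$ standard normal and $B_iB_i^T=I$. Thus

$$
y_i=Z^TP_iZ,\qquad P_i=B_i^TB_i, \tag{7}
$$

where $P_i$ is an orthogonal projection of rank $N_i$. Conversely, every such family of projections comes from an allowed $V$.

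The sum of the $k$ largest eigenvalues of a symmetric matrix is subadditive [12]. For $\sum_i s_iP_i$ it is therefore at most

$$
\sum_i s_i\min\{k,N_i\}=\sigma_1+\dots+\sigma_k ,
$$

with equality for the full trace. So the eigenvalues $\lambda_k$ are majorised by the $\sigma_k$. Since $-\ln(1-\lambda)$ is convex,

$$
E_{0,V}\,e^{s\cdot y/2}=\prod_k(1-\lambda_k)^{-1/2}\le e^{\Lambda(s)/2}. \tag{8}
$$

Next we account for the maximisation over the weights. Fix a set $J$ of $r$ blocks with different sizes, which determines the widths $d_j$. Let $A_J$ be the event that these blocks are the corners of $L$, using the smallest index when points coincide. On $A_J$ put $u_j=\sqrt{d_jc(v_j)}$, so that $H=|u|^2$. We claim that

$$
E_{0,V}\big[1_{A_J}e^{w\cdot u}\big]\le e^{|w|^2/2}\qquad\text{for all }w\in[0,\infty)^r. \tag{9}
$$

By taking limits, it suffices to treat $w_j>0$. Define $\tilde v_j>1$ by $d_jc(\tilde v_j)=w_j^2$, and put $\tilde\tau_j=1-1/\tilde v_j$. The function $v\mapsto\tilde\tau_jv+\ln(1-\tilde\tau_j)$ is the tangent of $c$ at $\tilde v_j$.

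The function $\sqrt c$ is concave on $[1,\infty)$, because $2cc''\le c'^2$ by Eq. (2). Bounding $\sqrt c$ by its own tangent at $\tilde v_j$ gives

$$
d_j\big[\tilde\tau_jv_j+\ln(1-\tilde\tau_j)\big]\ge2w_ju_j-w_j^2 . \tag{10}
$$

The $\tilde\tau_j$ need not decrease with $j$, so they do not yet define weights. Let $\tau_1\ge\dots\ge\tau_r$ be the slopes of the least concave majorant of the points $(n_j,\sum_{l\le j}d_l\tilde\tau_l)$, $j=0,\dots,r$. They are $d_j$-weighted averages of consecutive $\tilde\tau_j$. Jensen's inequality therefore gives

$$
\sum_jd_j\ln(1-\tau_j)\ge\sum_jd_j\ln(1-\tilde\tau_j).
$$

The partial sums of $d_j\tau_j$ are at least those of $d_j\tilde\tau_j$, and the totals agree. As the $v_j$ decrease, summation by parts gives $\sum_jd_j\tau_jv_j\ge\sum_jd_j\tilde\tau_jv_j$.

Now put the weight $\tau_j-\tau_{j+1}$ on the $j$th smallest block of $J$, with $\tau_{r+1}=0$. These weights do not depend on the data. On $A_J$, Eq. (10) yields

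$$
s\cdot y-\Lambda(s)=\sum_jd_j\big[\tau_jv_j+\ln(1-\tau_j)\big]\ge2w\cdot u-|w|^2 .
$$

So Eq. (9) follows from Eq. (8).

Finally, let $g$ be an independent standard normal vector in $\mathbb R^r$, with positive part $g_+$. Since $u\ge0$,

$$
e^{\theta|u|^2/2}=E_g\,e^{\sqrt\theta\,g\cdot u}\le E_g\,e^{\sqrt\theta\,g_+\cdot u}.
$$

Equation (9) then gives

$$
E_{0,V}\big[1_{A_J}e^{\theta H/2}\big]\le E_g\,e^{\theta|g_+|^2/2}=\Big(\frac12+\frac1{2\sqrt{1-\theta}}\Big)^r .
$$

Summing over all $J$, including the empty set, proves Eq. (5). ∎

## IV. Limits on the significance of robust combinations

The factor $e^{-H/2}$ in $p_H$ cannot be improved by any monotone rule, for any data.

**Theorem 2.** *For all block sizes and all $y$, every monotone robust p-value satisfies*

$$
p(y)\ge\frac{e^{-H(y)/2}}{\big[5\,(2+\sqrt{H(y)})^2\big]^N}. \tag{11}
$$

The proof uses the nightmare covariance, in which the blocks are nested:

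$$
Y_i=(Z_1,\dots,Z_{N_i}).
$$

Let $m_1<m_2<\dots$ be the distinct block sizes, with $m_0=0$ and $k_a=m_a-m_{a-1}$. The increments $\Delta_a=\sum_{m_{a-1}<j\le m_a}Z_j^2$ are independent $\chi^2_{k_a}$ variables.

Consider one such variable $\Delta$, with $k$ degrees of freedom. By Stirling's upper bound for $\Gamma(k/2)$, the density of $\Delta/k$ at $v>1$ is

$$
\frac{(k/2)^{k/2}e^{-k/2}}{v\,\Gamma(k/2)}\,e^{-kc(v)/2}\ \ge\ \frac{e^{-1/6}}v\sqrt{\frac k{4\pi}}\;e^{-kc(v)/2}.
$$

On the event $\Delta>k$, put $U=\sqrt{k\,c(\Delta/k)}$. Changing variables and using Eq. (2), the density of $U$ at $u>0$ is at least

$$
\frac{e^{-1/6}}{\sqrt{2\pi}}\,\frac{\sqrt{2c(v)}}{v-1}\,e^{-u^2/2}\ge\frac{e^{-u^2/2}}{3(1+u)} .
$$

So, for all $u\ge0$,

$$
P(\Delta>k,\ u\le U\le u+1)\ge\frac{e^{-u^2/2}}{3(2+u)}\int_0^1e^{-(1+u)t}\,dt\ge\frac{e^{-u^2/2}}{5(2+u)^2}.
$$

The hull of $y$ has a constant slope $\bar v_a\ge1$ on each interval $[m_{a-1},m_a]$. Put $u_a=\sqrt{k_ac(\bar v_a)}$, so that $\sum_au_a^2=H$. Let $G(y)$ be the event that $\Delta_a>k_a$ and $u_a\le U_a\le u_a+1$ for every $a$. By independence,

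$$
P\big(G(y)\big)\ge e^{-H/2}\big[5(2+\sqrt H)^2\big]^{-N}. \tag{12}
$$

On this event,

$$
\sqrt{y_i}\le|Y_i|\le\sqrt{N_i}+\sqrt H+\sqrt N . \tag{13}
$$

The lower bound holds because $|Y_i|^2\ge L(N_i)$. For the upper bound, Eq. (2) and Jensen's inequality give

$$
\big(|Y_i|-\sqrt{N_i}\big)^2\le N_i\,c\big(|Y_i|^2/N_i\big)\le\sum_a(u_a+1)^2\le(\sqrt H+\sqrt N)^2 .
$$

On $G(y)$, monotonicity assigns the nightmare data a p-value of at most $p(y)$. Robustness then requires $p(y)\ge P(G(y))$, which proves Eq. (11). ∎

A p-value corresponds to $\Phi^{-1}(1-p)$ standard deviations, and $\Phi^{-1}(1-p)^2=2\ln(1/p)+O(\ln\ln(1/p))$. For large $H$, the hull p-value therefore corresponds to

$$
\sqrt H+O\big(\ln H/\sqrt H\big) \tag{14}
$$

standard deviations. By Theorem 2, no monotone robust p-value exceeds this by more than a term of the same vanishing order. The constants depend only on $N$.

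## V. Statistical power compared to all other robust tests

A test need not be monotone, and it may use the full data rather than just the M-distances. It can then gain power against one direction of misfit by neglecting the others. To compare tests that should detect any misfit, we average over directions.

Let $\bar\psi$ be the average of $\psi(O_1\xi_1,\dots,O_N\xi_N)$ over independent, uniformly distributed orthogonal matrices $O_i$. Then $E_{\delta,V}\bar\psi$ is the power of $\psi$, averaged over the blockwise rotations of $(\delta,V)$. For a test that uses only the M-distances, $\bar\psi=\psi$.

**Theorem 3.** *For every $N$ and $0<\eta\le1$ there is a constant $C$ with the following property. Take any block sizes and any level $\alpha=e^{-z_0^2/2}$ with $z_0\ge2$. Then every robust test $\psi$ at level $\alpha$ satisfies*

$$
E_{\delta,V}\,\bar\psi\ \le\ P_{\delta,V}(p_H\le\alpha)+C\,\frac{\ln z_0}{z_0} \tag{15}
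$$

*for all $\delta$ and all allowed $V$ with smallest eigenvalue at least $\eta$.*

The competing test may be designed with knowledge of $\delta$ and $V$. The case $\eta=1$ covers measurements that are in fact uncorrelated, when this cannot be assumed in the analysis.

For the proof, note that $\bar\psi$ is a function of $D=(D_1,\dots,D_N)$. It is robust, because blockwise rotations preserve the allowed covariances. Let $F_i$ be the distribution function of a $\chi_{N_i}$ variable. For $z\ge\max\{4,\sqrt N\}$ define

$$
\mathcal T=\big\{t\in[0,\infty)^N:\ H(t_1^2,\dots,t_N^2)\le z^2,\ \ F_i(t_i)\ge1/z\text{ for all }i\big\}.
$$

**A robust test can reject only a small part of $\mathcal T$.** We show that

$$
\int_{\mathcal T}\bar\psi(t)\,dt\le\alpha\,e^{z^2/2}(4z)^{4N}. \tag{16}
$$

Mix the nightmare data with independent standard normal vectors $W_i$:

$$
\xi_i=Y_i\cos\omega_i+W_i\sin\omega_i .
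$$

For fixed angles, this has mean zero and an allowed covariance. So $E\bar\psi\le\alpha$ also holds when the $\omega_i$ are drawn independently and uniformly from $[0,\pi/2]$.

Fix $Y_i$ and $W_i$. Let $\lambda_1^2\ge\lambda_2^2$ be the eigenvalues of their $2\times2$ Gram matrix, with $\lambda_1,\lambda_2\ge0$. Up to a shift of the angle,

$$
D_i^2=\lambda_1^2\cos^2\omega+\lambda_2^2\sin^2\omega .
$$

By Cauchy–Schwarz, $D_i\ge(\lambda_1+\lambda_2)|\sin\omega\cos\omega|$. Hence $D_i$ is Lipschitz in the angle, with constant $\lambda_1-\lambda_2$.

Split $W_i$ into parts parallel and perpendicular to $Y_i$. The trace and determinant of the Gram matrix give $(\lambda_1-\lambda_2)^2=(|Y_i|-|W_i^\perp|)^2+|W_i^\parallel|^2$. Thus

$$
\lambda_1-\lambda_2\le\kappa_i:=\big||Y_i|-|W_i|\big|+2|W_i^\parallel| .
$$

As the angle varies, $D_i$ takes every value between $|W_i|$ and $|Y_i|$. The preimage of a set of such values has at least $1/\kappa_i$ times the length of that set. The distribution of $D$ therefore dominates the measure with density

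$$
g(t)=E\prod_i\frac{2}{\pi\kappa_i}\,1\{|W_i|\le t_i\le|Y_i|\}.
$$

Let $t\in\mathcal T$. Restrict this expectation to the event $G(t_1^2,\dots,t_N^2)$ and to the events $\sqrt{N_i}-z\le|W_i|\le t_i$. All these events are independent. We have

$$
E\big(|W_i|-\sqrt{N_i}\big)^2\le E\big(|W_i|^2-N_i\big)^2/N_i=2 .
$$

So the event for each $W_i$ has probability at least $1/z-2/z^2\ge1/(2z)$.

On these events, Eq. (13) gives $t_i\le|Y_i|$ and $0\le|Y_i|-|W_i|\le3z$. Also $t_i\le\sqrt{N_i}+z$, by Eq. (2) and $h_i\le H$. Averaging over the direction of $W_i$, the mean of $|W_i^\parallel|$ is thus at most $|W_i|/\sqrt{N_i}\le1+z$. The mean of $\kappa_i$ is then at most $6z$, so the mean of $1/\kappa_i$ is at least $1/(6z)$. With Eq. (12),

$$
g(t)\ge\frac{e^{-z^2/2}}{\big[5(2+z)^2\cdot6\pi z^2\big]^N}\ge e^{-z^2/2}(4z)^{-4N}.
$$

Since $\int\bar\psi\,g\le\alpha$, this proves Eq. (16).

**A small part of $\mathcal T$ contributes little power.** Under the alternative, write $\xi=\xi'+\sqrt\eta\,W$, with $\xi'\sim\mathcal N(\delta,V-\eta I)$ and an independent standard normal $W$. Given $\xi'$, the $D_i/\sqrt\eta$ are independent non-central $\chi$ variables. Each of them is a Poisson mixture of central $\chi$ variables.

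A central $\chi$ density $f$ is unimodal, and $(\ln f)''\ge-2$ to the right of its mode. So $1\ge\max f\cdot\int_0^\infty e^{-t^2}dt$. The distribution of $D$ is therefore a mixture of product densities whose factors are unimodal and bounded by $M=2/\sqrt{\pi\eta}$. This has two consequences:

- The density of $D$ is at most $M^N$.
- Adding $\epsilon>0$ to every $D_i$ changes the probability of any event by at most $NM\epsilon$.

Moreover $P_{\delta,V}(F_i(D_i)<1/z)\le1/z$, since a non-central $\chi$ variable is stochastically larger than a central one. With Eq. (16),

$$
E_{\delta,V}\bar\psi\le P_{\delta,V}(H>z^2)+\frac Nz+M^N\alpha\,e^{z^2/2}(4z)^{4N}. \tag{17}
$$

Bounded values of $z_0$ are covered by enlarging $C$, so we may assume that $z_0$ is large. Choose $z^2=z_0^2-(8N+2)\ln z_0$. The last two terms of Eq. (17) are then $O(1/z_0)$.

**The gap to the hull threshold is negligible.** By Eq. (6), the hull test rejects when $H\ge z_1^2$, where $z_1\ge z_0$ and $z_1^2=z_0^2+O(\ln z_0)$.

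Let $s$ be the maximising weights constructed after Eq. (4). They sit on corners, where $D_iD_l\ge L(\min\{N_i,N_l\})$. By Eq. (2),

$$
(s\cdot D)^2\ge\sum_k\ell_k\sigma_k^2=\sum_k\frac{(\ell_k-1)^2}{\ell_k}\ge H .
$$

By Eq. (3), adding $\epsilon$ to every $D_i$ thus increases $H$ by at least $2\epsilon\sqrt H$. Take $\epsilon=(z_1^2-z^2)/(2z)$, which is $O(\ln z_0/z_0)$. Every point with $H>z^2$ is then moved into the rejection region, so

$$
P_{\delta,V}(H>z^2)\le P_{\delta,V}(H\ge z_1^2)+NM\epsilon .
$$

Inserting this in Eq. (17) proves Eq. (15). ∎

## VI. Effective number of independent measurements

We can now say how much evidence can accumulate. In terms of the distinct block sizes, define

$$
N_{\rm eff}=\sum_{a\ge1}\frac{\sqrt{m_a}-\sqrt{m_{a-1}}}{\sqrt{m_a}+\sqrt{m_{a-1}}}\ \le\ 1+\frac14\ln\frac{N_{\max}}{N_{\min}} . \tag{18}
$$

The inequality holds because the first term is 1 and the others equal $\tanh\big(\frac14\ln(m_a/m_{a-1})\big)$.

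**Theorem 4.** *For all data,*

$$
\max_ih_i\le H\le N_{\rm eff}\,\max_ih_i . \tag{19}
$$

*Among constants that depend only on the ratios of the block sizes, $N_{\rm eff}$ is the smallest possible.*

The lower bound was noted in Sec. II. For the upper bound, let $h=\max_ih_i$, which we may assume to be positive. Define $\hat y(t)>t$ by $t\,c(\hat y/t)=h$, so that $y_i\le\hat y(N_i)$. Writing $\hat y/t=e^\tau$, implicit differentiation gives

$$
1\le\hat y'=\frac{\tau}{1-e^{-\tau}}=\frac\tau2+\frac\tau2\coth\frac\tau2\le1+\frac\tau2+\frac{\tau^2}{12}.
$$

Hence

$$
2(\hat y'-1)^2\le\frac{\tau^2}2+\frac{\tau^3}6+\frac{\tau^4}{72}\le e^\tau-1-\tau=\frac ht .
$$

For $a\ge2$, the mean slope of $\hat y$ on $[m_{a-1},m_a]$ therefore exceeds 1 by at most $\sqrt{2h}/(\sqrt{m_a}+\sqrt{m_{a-1}})$.

Use these mean slopes as the $\ell_k$ in Eq. (4), with $\hat y(m_1)/m_1$ on the first interval and 1 after the last. The first interval contributes $h$. By $c(v)\le(v-1)^2/2$, every other interval contributes at most $h$ times its term in Eq. (18). This proves Eq. (19).

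For sharpness, multiply all sizes by $m$ and take $y_i=mN_i+\sqrt{2hmN_i}$. These points lie on a concave curve, so each of them is a corner. As $m\to\infty$, the expansion $c(v)\sim(v-1)^2/2$ gives $h_i\to h$ and $H\to N_{\rm eff}h$. ∎

By Eq. (14), block $i$ alone has a significance of about $\sqrt{h_i}$. To leading order, a monotone robust combination can thus multiply the best single significance by up to $\sqrt{N_{\rm eff}}$, and by no more. For blocks of equal size there is no gain.

The $f_{\max}$ statistics miss this gain. Their p-value is never below the smallest block p-value, because an excess in the maximising block alone already gives a larger statistic. They can therefore lose the full factor $\sqrt{N_{\rm eff}}$, which is unbounded as the number and range of the sizes grow.

## VII. Application to neutrino cross-section measurements

Table I of [2] collects eleven T2K, MINERvA and MicroBooNE measurements. Their distinct sizes are 7, 8, 11, 12, 13 and 24 bins, which gives $N_{\rm eff}=1.31$. Without correlation information, the leading-order significance of all eleven together can exceed that of the strongest one by only about 14%, whatever their values.

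For the M-distances listed in that table, the hull of each model has one or two corners. In every case $H$ exceeds $\max_ih_i$ by less than 1%. At leading order, the $p_{\min}$ analysis in [2] thus loses almost nothing in the combination of all these measurements.

The gain is larger for very different sizes. The table below shows toy values for two blocks with 2 and 200 bins.

| $(y_1,y_2)$ | Each block alone | $H$ | p-value from $p_{\min}$ | $p_H$ |
|---|---|---|---|---|
| $(20.7,\,290)$ | $4\sigma$ | 24.4 | $6\times10^{-5}$ | $1.4\times10^{-4}$ |
| $(41.5,\,344)$ | $6\sigma$ | 54.0 | $2\times10^{-9}$ | $8.5\times10^{-11}$ |

The first row is a reminder that our optimality is asymptotic. At moderate significance, the prefactor in Eq. (6) can outweigh the gain.

## VIII. Partially known correlations and composite hypotheses

Suppose that the blocks form groups that are known to be mutually uncorrelated. Let $H$ be the sum of the hull statistics of the groups, and $N_{\rm eff}$ the sum of their effective numbers. Theorems 1 to 4 then hold for this smaller set of allowed covariances.

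Indeed, Eq. (5) multiplies over the groups. So does Eq. (12), if each group has its own independent nightmare data. In the last step of Theorem 3, the increase is at least $2\epsilon\sum_g\sqrt{H_g}\ge2\epsilon\sqrt H$. Theorem 4 follows by summing over the groups. Treating the three experiments of Sec. VII as uncorrelated raises $N_{\rm eff}$ from 1.31 to 3.33.

Suppose instead that only a known fraction $\rho_i<1$ of each covariance block can be correlated:

$$
\xi_i=\sqrt{\rho_i}\,\zeta_i+\sqrt{1-\rho_i}\,W_i .
$$

Under the hypothesis, $\zeta$ is centred normal with any allowed covariance, and the $W_i$ are independent standard normal vectors. Let $q_i(y_i\mid a_i)$ be the probability of $D_i^2\ge y_i$ given $|\zeta_i|^2=a_i$. This is a non-central $\chi^2$ tail, which is non-decreasing in $a_i$. Define

$$
H_\rho(y)=\min_{a\ge0}\Big[H(a)-2\sum_i\ln q_i(y_i\mid a_i)\Big].
$$

Given $\zeta$, the variables $q_i(D_i^2\mid|\zeta_i|^2)$ are independent and uniform. Inserting $a_i=|\zeta_i|^2$ therefore proves Eq. (5) for $H_\rho$, with an extra factor $(1-\theta)^{-N}$. Hence $P(H_\rho\ge x)\le(x/N)^Nb(x)$ for $x\ge N$.

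Conversely, let $a$ be a minimiser and let $\zeta$ have the nightmare covariance. Then $D_i^2\ge y_i$ holds for all $i$ with probability at least $P(G(a))\prod_iq_i(y_i\mid a_i)$. So Eq. (11) holds for $H_\rho$ as well. The optimal significance of a monotone p-value is again given by Eq. (14), with $H_\rho$ in place of $H$. For $\rho=0$, this statistic is Fisher's.

For a model with free parameters, the infimum of $H$ over the parameters can be used in Eq. (6). This is conservative, because the infimum is at most the value at the true parameters. For linear models the minimisation is convex, by Eq. (3). We do not claim optimality for composite hypotheses.

## IX. Undecidability of the robustness of general test statistics

Equation (6) is only a bound. One might hope for a general algorithm that finds the exact worst-case level of any proposed statistic. No such algorithm exists for statistics meant to work at all overall block sizes.

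A *rule* consists of finitely many positive integers $\nu_1,\dots,\nu_N$ and a non-decreasing function $T:\mathbb R^N\to\mathbb R$. The function is given by a formula built from rational constants, sums, products, minima and maxima. The rule applies to blocks of sizes $N_i=m\nu_i$ and rejects when

$$
T(X)\ge0,\qquad X_i=\frac{D_i^2-N_i}{\sqrt{2N_i}} .
$$

Its *worst-case level* is the supremum of $P_{0,V}(T\ge0)$ over all integers $m\ge1$ and all allowed $V$.

**Theorem 5.** *Let $0<\epsilon<1/2$ be rational. No algorithm accepts every rule with worst-case level at most $\epsilon$ while accepting no rule with worst-case level at least $1-\epsilon$. This holds even if the algorithm may run forever on rules that it does not accept.*

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$ [11]. From a Turing machine one can compute a finite set of questions $q$, answers $a\in\{1,\dots,A\}$, and a set of *losing* combinations $(q,a,q',a')$ with $q\ne q'$, such that:

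1. If the machine halts, there are orthogonal projections $\Pi_{qa}$ on some $\mathbb R^m$ with $\sum_a\Pi_{qa}=I$, and with $\Pi_{qa}\Pi_{q'a'}=0$ for all losing combinations.
2. Otherwise, for every $m$, all positive semi-definite $m\times m$ matrices with $\sum_aM_{qa}=I$ satisfy $\sum_{\rm losing}\operatorname{Tr}(M_{qa}M_{q'a'})\ge m/2$.

Here the two players' questions carry distinct labels, and only pairs asked with positive probability count. The first property is the perfect finite-dimensional synchronous strategy of [11], in the trace form of [13], with complex matrices written as real ones of twice the size. The second is the bound $1/2$ on the value of the game, applied to a maximally entangled state. Undecidability of this kind has also been applied to the capacity of Gaussian networks [14].

**Encoding the game in covariances.** A *unit* is a collection of $n$ blocks of a common size $m$. We name them after their projections in Eq. (7). There is one block $P_0$, and for each $q$ there are blocks $P_{q1},\dots,P_{qA}$ and $F_{q1},\dots,F_{q,A-1}$. With $\|B\|^2=\operatorname{Tr}(B^TB)/m$, any two of them satisfy

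$$
E[X_PX_{P'}]=\operatorname{Tr}(PP')/m=\|PP'\|^2 .
$$

Let $\mathcal O$ consist of these pairs:

- all $(P_0,F_{qj})$;
- all $(F_{qj},P_{q'a})$ with $q\ne q'$;
- all $(P_{qa},P_{qa'})$ with $a\ne a'$;
- all losing pairs $(P_{qa},P_{q'a'})$.

Define the quadratic form

$$
Q(X)=\sum_q\Big(X_{P_0}+\sum_jX_{F_{qj}}-\sum_aX_{P_{qa}}\Big)^2+\sum_{\mathcal O}X_PX_{P'} .
$$

Its expectation is

$$
EQ=\sum_q\Big\|P_0+\sum_jF_{qj}-\sum_aP_{qa}\Big\|^2+\sum_{\mathcal O}\|PP'\|^2 .
$$

Suppose that the machine halts. Let $P_0$ project onto the space $\mathbb R^m$ of the first property. For each $q$, add a separate orthogonal space of dimension $(A-1)m$, and split it evenly into the $F_{qj}$. Split the same space a second time, into pieces of dimensions $m-\operatorname{rank}\Pi_{qa}$. Let $P_{qa}$ be $\Pi_{qa}$ plus the projection onto its piece. All ranks equal $m$, and $EQ=0$. Direct sums give the same for every multiple of $m$.

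Suppose that the machine does not halt. We show that $Q_0=\inf_{m,V}EQ$ is positive. If not, take a sequence with $EQ\to0$, and write $\approx$ for differences whose norm $\|\cdot\|$ tends to zero. This relation survives multiplication by matrices of bounded operator norm. For a losing combination,

$$
P_{qa}P_0P_{q'a'}\approx P_{qa}\Big(P_0+\sum_jF_{qj}\Big)P_{q'a'}\approx P_{qa}\Big(\sum_{a''}P_{qa''}\Big)P_{q'a'}\approx P_{qa}P_{q'a'}\approx0 .
$$

On the range of $P_0$, put $M_{qa}=P_0P_{qa}P_0$. Then $\operatorname{Tr}(M_{qa}M_{q'a'})/m=\|P_{qa}P_0P_{q'a'}\|^2$ tends to zero for losing combinations, and $\Sigma_q=\sum_aM_{qa}\approx I$.

To normalise exactly, let $C_q=\max\{\Sigma_q,I\}^{-1/2}\approx I$, with the function applied to the eigenvalues. The matrices $C_qM_{qa}C_q\approx M_{qa}$ sum to $\min\{\Sigma_q,I\}$. Add the positive semi-definite remainder, which is $\approx0$, to one of them. The resulting matrices contradict the second property.

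**Making the statistic monotone.** Let $\Omega$ be the sum of the absolute coefficients of $Q$. For an integer $K\ge1$, let $\bar X_P$ be $X_P$ clipped to $[-K,K]$, and put

$$
f(X)=2K\Omega\sum_P\bar X_P-Q(\bar X).
$$

This function is non-decreasing, bounded and Lipschitz. We have $EX_P=0$, $EX_P^2=1$ and $EX_P^4=3+12/m\le15$. Hence $E|X_P-\bar X_P|\le15/K^3$ and $E(X_P-\bar X_P)^2\le15/K^2$. For all $m$ and $V$ it follows that

$$
|Ef+EQ|\le\frac{30\,\Omega n}{K^2}+\frac{8\,\Omega}K\le\gamma:=\frac{38\,\Omega n}K .
$$

Put $B=3K^2\Omega n+3\gamma$, so that $|f|\le B$ and $B>3\gamma$.

**Amplifying the difference.** Take two more positive integers $J$ and $\Gamma$. For each $j=1,\dots,J$, form a *tier* of $R=\lceil JB^2/(\epsilon\gamma^2)\rceil$ units, whose blocks have relative size $\Gamma^j$. Let $f_j$ be the average of $f$ over tier $j$. Our rule is

$$
T=2\gamma+\min_jf_j .
$$

If the machine halts, choose independent units with $EQ=0$. Then $Ef_j\ge-\gamma$, and Chebyshev's inequality gives $P(f_j<-2\gamma)\le\epsilon/J$. The worst-case level is thus at least $1-\epsilon$ for *every* choice of $(K,J,\Gamma)$.

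If it does not halt, choose $K$ with $4\gamma\le Q_0$. The variable $G_j=(f_j+B)/(B-2\gamma)$ is non-negative, and it is at least 1 when $f_j\ge-2\gamma$. For all $m$ and $V$,

$$
EG_j\le\beta:=\frac{B-3\gamma}{B-2\gamma}<1 .
$$

Tiers of very different sizes are almost independent, whatever $V$ is. The projections of the tiers before $j$ span a space of dimension $k\le JRn\,m\Gamma^{j-1}$. Replace the component of $Z$ in this space by an independent copy. This gives a variable $G_j'$ that has the distribution of $G_j$ and is independent of the earlier tiers.

The range of a block in tier $j$ contains a subspace of codimension at most $k$ on which $Z$ is unchanged. So its $D_i^2$ changes by the difference of two $\chi^2$ variables with the same number of degrees of freedom, at most $k$. This gives $E|X_i-X_i'|\le2\sqrt{JRn/\Gamma}$. As $f$ is Lipschitz, $E|G_j-G_j'|\le C'/\sqrt\Gamma$, where $C'$ does not depend on $m$, $V$ or $\Gamma$.

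Let $\pi_j$ be the probability that $f_1,\dots,f_j\ge-2\gamma$, with $\pi_0=1$. Bounding the indicator for tier $j$ by $G_j$, and replacing $G_j$ by $G_j'$, gives

$$
\pi_j\le\beta\pi_{j-1}+C'/\sqrt\Gamma .
$$

The worst-case level is therefore at most $\beta^J+JC'/\sqrt\Gamma$. This is at most $\epsilon$ if first $J$ and then $\Gamma$ is chosen large enough.

An algorithm as in Theorem 5 could be run in parallel on the rules for all $(K,J,\Gamma)$. It would accept one of them exactly when the machine does not halt. Running the machine itself alongside would then decide the halting problem, which is impossible. ∎

The theorem does not rule out calibrating a particular statistic, or working at fixed block sizes.

## X. Conclusions

For a simple hypothesis and a fixed number of jointly normal blocks with unknown correlations, the best significance of a monotone robust p-value is $\sqrt H$, up to a term that vanishes for large $H$. The hull test is conservative at every level. As the level tends to zero, it attains the best rotation-averaged power of all robust tests, uniformly over block sizes, means, and true covariances bounded away from singular.

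At leading order, tensions add up only between measurements of different sizes, and the gain grows at most logarithmically with the ratio of those sizes. The eleven neutrino measurements considered here are worth at most 1.31 independent ones. Knowing that the three experiments are uncorrelated raises this to 3.33. For such data, information about the correlations is worth far more than a better test statistic.

We have not determined the best test at moderate significance, where the prefactor in Eq. (6) matters. Theorem 5 shows that no general algorithm can supply exact calibrations over all block sizes, so progress there will have to use the structure of particular statistics.

## References

[1] L. Koch, "Robust test statistics for data sets with missing correlation information," arXiv:2102.06172.

[2] L. Koch, "Hypothesis tests and model parameter estimation on data sets with missing correlation information," arXiv:2410.22333.

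[3] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," arXiv:1408.1028.

[4] R. C. Littell and J. L. Folks, "Asymptotic optimality of Fisher's method of combining independent tests," J. Am. Stat. Assoc. **66**, 802 (1971); part II, **68**, 193 (1973).

[5] V. Vovk, B. Wang, and R. Wang, "Admissible ways of merging p-values under arbitrary dependence," Ann. Stat. **50**, 351 (2022).

[6] Y. Liu and J. Xie, "Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures," J. Am. Stat. Assoc. **115**, 393 (2020).

[7] M. D. Cocci and M. Plagborg-Møller, "Standard errors for calibrated parameters," arXiv:2109.08109.

[8] X. Zhang, "Exact Simes inequalities for two-sided Gaussian tests," arXiv:2611.02513.

[9] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," Ann. Math. Stat. **36**, 369 (1965).

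[10] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference* (Wiley, 1988).

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[12] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," Proc. Natl. Acad. Sci. USA **35**, 652 (1949).

[13] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, "Estimating quantum chromatic numbers," J. Funct. Anal. **270**, 2188 (2016).

[14] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.
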